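\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\CF}{\operatorname{CF}}
\newcommand{\NCF}{\operatorname{NCF}}
\newcommand{\NAE}{\operatorname{NAE}}
\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{openproblem}[theorem]{Open Problem}

\title{Contextual Fraction on Colourable Hypergraphs:\\
Optimal Pure NAE Gaps, Neutral Gadgets, and Degree Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
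Give each edge of a two-colourable $3$-uniform hypergraph the uniform
not-all-equal table. The noncontextual fraction $\NCF$ of this model lies in
$[1/3,1]$. Katende proved that deciding $\NCF=1$ is NP-complete at maximum
degree seven, even when a proper colouring is given. We determine the optimal
degree and the optimal gap. All our hardness results also hold with a proper
colouring given.

At maximum degree two, $\NCF$ is always $1$. At maximum degree three, deciding
$\NCF=1$ is NP-complete, and it is hard with a constant gap even on linear
hypergraphs. At maximum degree four, it is NP-hard to distinguish $\NCF=1$ from
$\NCF=1/3$, and more generally to distinguish any two fixed rational values in
this range. Degree four is the threshold for the full gap: at degree three,
$\NCF=1/3$ is decidable in polynomial time, and $\NCF$ has a randomized
polynomial-time $14/5$-approximation.

The main tool is a gadget that enforces a not-all-equal constraint without
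restricting the distribution of its satisfying tuples. It exists for every
arity $k\ge3$ and every prime-power number $q$ of colours. For these parameters
it gives the largest possible hardness gap on colourable instances,
\[
\NCF=1\qquad\text{versus}\qquad \NCF=\frac{q-1}{q^{k-1}-1},
\]
at bounded degree and by an elementary reduction of linear size.
\end{abstract}

\section{Introduction}\label{sec:intro}

The noncontextual fraction of an empirical model is the largest mass of global
assignments that fits under its local probability tables. Its complement
$\CF=1-\NCF$ is the contextual fraction of Abramsky, Barbosa, and Mansfield
\cite{ABM}. Deciding whether $\NCF>0$ is a constraint satisfaction problem, so
the quantitative question begins once a solution is known.

Katende \cite{Kat} studied this question for the model $e_H$ that places the
uniform $\NAE_3$ table on each edge of a $3$-uniform hypergraph $H$. For
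two-colourable $H$,
\[
\tfrac13\le\NCF(e_H)\le1 .
\]
His main theorem says that deciding $\NCF(e_H)=1$ is NP-complete for simple
hypergraphs of maximum degree seven given with a proper colouring
\cite[Theorem~5.12]{Kat}. He asked for a constant gap and for the approximation
threshold \cite[Open Problems~9.1 and~9.4]{Kat}. We lower the degree in his
theorem to three, and we show that the whole interval becomes a hardness gap at
degree four. Neither degree can be lowered unless $\mathsf P=\mathsf{NP}$.

\paragraph{Relation to recent colouring hardness.}
A recent preprint \cite{OAI} proves, for every fixed $0<\delta<1/3$, that it is
NP-hard to distinguish three-colourable graphs from graphs of independence
ratio below $\delta$. With the conditional transfer in
\cite[Theorem~5.10]{Kat}, this gives the gap $1$ versus $2/3+\eps$ at degree
seven. The anchor formula \cite[Theorem~5.1]{Kat} gives more. In the second
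case, each point $x$ of the stable-set polytope has $x_v\le2\delta$ on at least
half of the vertices. Two of these are adjacent, so the anchor hypergraph has
value at most $1/(3-12\delta)$ when $\delta<1/4$. We therefore take $1$ versus
$1/3+\eps$ at degree seven as the benchmark. That route cannot reach $1/3$, by
\cite[Theorem~5.6]{Kat}. None of our proofs uses \cite{OAI}.

\subsection{Theorem-level contributions}

Every hardness statement below concerns simple hypergraphs given with a proper
colouring.

\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=2.7em]
\item \textbf{The full gap at degree four.}
For any fixed rationals $1/3\le v_0<v_1\le1$, it is NP-hard to distinguish
$\NCF=v_1$ from $\NCF=v_0$ for uniform $\NAE_3$ at maximum degree four. Exact
evaluation is $\mathsf{FP}^{\mathsf{NP}}$-complete
(Theorem~\ref{thm:four}).

\item \textbf{NP-completeness at degree three.}
Deciding $\CF=0$ for uniform $\NAE_3$ is NP-complete, with a constant gap, on
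linear hypergraphs of maximum degree three (Theorem~\ref{thm:three}). Ordinary
two-colourability is polynomial at this degree.

\item \textbf{Optimality of both degrees.}
For uniform $\NAE_3$, degree two forces $\CF=0$. On colourable hypergraphs of
maximum degree three, the value $1/3$ can be recognized in polynomial time, and
a randomized algorithm achieves the factor $14/5<3$
(Section~\ref{sec:algorithms}).

\item \textbf{All arities and prime-power colour sets.}
For $k\ge3$ and a prime power $q$, consider the uniform table on nonconstant
$k$-tuples of $q$ colours. On colourable instances, even of bounded degree, no
polynomial-time algorithm has a better constant additive or multiplicative
guarantee than a constant output, unless $\mathsf P=\mathsf{NP}$
(Theorem~\ref{thm:gap} and Corollary~\ref{cor:approx}).
\end{enumerate}

\subsection{What is taken from earlier work}

The packing formulation, its quotient by symmetries, and the minority game come
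from \cite{Kat}. So do two devices that we reuse: splitting a vertex into
occurrences joined by a value-preserving equality gadget, and adding a branch
that is always satisfiable. Our degree-four gadget starts from the same
pigeonhole on three bits as his equality gadget.

Hardness for instances in which local assignments extend to solutions is
studied in \cite{AGK,HJ}. Those results concern which tuples occur, whereas we
must also prescribe their probabilities. Two-colourability of $3$-uniform
hypergraphs is NP-complete at degree four \cite{DD} and polynomial at degree
three \cite{Fil}; see also \cite{DDD}. Our algorithms rest on Seymour's
connection between hypergraph colouring and even directed cycles \cite{Sey} and
on the cycle algorithms of \cite{RST,McC,BHK}. We state each imported theorem
where it is used.

\subsection{Relation to PCPs and running time}

Only the constant gap at degree three uses the PCP theorem, through
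\cite{JKK}. The gaps in C1 and C4 come from gadget reductions of linear size
from 3-SAT. Under the Exponential Time Hypothesis, the sparsification lemma
\cite{IPZ} therefore excludes algorithms for them that run in time $2^{o(n)}$
on $n$ vertices.

\section{Pattern loads and neutral gadgets}\label{sec:framework}

Fix $k\ge3$ and a set of $q\ge2$ colours. Let $\NAE_{k,q}$ be the set of
nonconstant $k$-tuples of colours, and put $N=q^k-q$. Thus
$\NAE_3=\NAE_{3,2}$. Implied constants may depend on $k$ and $q$.

Hypergraphs are finite, $k$-uniform and simple, and have at least one edge.
Each edge is ordered arbitrarily. A hypergraph is \emph{linear} if distinct
edges share at most one vertex. A colouring is \emph{proper} if no edge is
monochromatic. By \cite[Proposition~2.3]{Kat}, the uniform model on $H$ has
\begin{equation}\label{eq:lp}
\NCF(e_H)=\max\Bigl\{\sum_\sigma w_\sigma:\ w\ge0,\
\sum_{\sigma(e)=\mathbf b}w_\sigma\le\frac1N
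\ \text{ for all } e\in E(H),\ \mathbf b\in\NAE_{k,q}\Bigr\},
\end{equation}
where $\sigma$ ranges over proper colourings. The reader may take this as the
definition. An optimal basic solution has at most $N|E(H)|$ nonzero weights,
each of polynomial bit length. Hence the value has polynomial bit length, and
deciding $\NCF(e_H)\ge t$ for a given rational $t$ is in NP.

A \emph{pattern} is an orbit of $\NAE_{k,q}$ under permutations of the colours.
Write $[\tau]$ for the pattern of $\tau$, and let $\theta(O)=|O|/N$. The least
value of $\theta$ is
\[
p:=\frac{q(q-1)}{N}=\frac{q-1}{q^{k-1}-1}\le\frac13 ,
\]
attained by each pattern that uses two colours. The \emph{load} of a random
proper colouring $\sigma$ is
\[
\max_{e,O}\frac{\Pr[\sigma(e)\in O]}{\theta(O)}\in[1,1/p].
\]
We call $\sigma$ \emph{flat} if its load is $1$, that is, if the pattern of
every edge has law $\theta$. Let $\rho(H)$ be the least load, with
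$\rho(H)=\infty$ if $H$ is not colourable. The next lemma is a special case of
\cite[Theorem~3.1]{Kat}.

\begin{lemma}[Load formula]\label{lem:load}
$\NCF(e_H)=1/\rho(H)$. In particular, $p\le\NCF(e_H)\le1$ for colourable $H$.
\end{lemma}

\begin{proof}
Normalizing a feasible packing of mass $W>0$ gives load at most $1/W$.
Conversely, compose a random colouring of load $\rho$ with an independent
uniform permutation of the colours. Every tuple on every edge then has
probability at most $\rho/N$. Scaling by $1/\rho$ gives a feasible packing.
\end{proof}

An edge both forbids constant tuples and restricts the probabilities of the
others. We want gadgets that impose only the first kind of restriction.

\begin{definition}[Neutral gadget]
Let $\Gamma$ be a hypergraph with distinct terminals $x_1,\dots,x_d$, no two of
which share an edge or a neighbour. It is a \emph{neutral gadget} for a $d$-ary
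relation $R$ if
\begin{enumerate}[label=(\roman*)]
\item every proper colouring gives the terminals a tuple in $R$;
\item for each $\tau\in R$, some flat random colouring always gives the
terminals the tuple $\tau$.
\end{enumerate}
\end{definition}

\begin{lemma}[Attachment]\label{lem:attach}
Form $H^*$ by attaching neutral gadgets to tuples of vertices of $H$, with all
nonterminal vertices fresh. A tuple may repeat a vertex. Let $\mathcal S$ be
the set of proper colourings of $H$ that satisfy the relations of all these
gadgets. Then $\rho(H^*)$ is the least load on $H$ of a distribution on
$\mathcal S$.
\end{lemma}

\begin{proof}
The condition on terminals keeps $H^*$ simple and $k$-uniform. By (i), a random
proper colouring of $H^*$ restricts to a distribution on $\mathcal S$, with no
larger load. Conversely, sample from a distribution on $\mathcal S$ and extend
to each gadget by (ii). Each gadget edge has pattern law $\theta$. The load on
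$H$ is at least $1$, so it is also the load on $H^*$.
\end{proof}

\section{A neutral not-all-equal gadget}\label{sec:gadget}

In this section and the next, $q$ is a prime power and the colours are the
elements of $\F_q$. The \emph{difference vector} of a $k$-tuple is obtained by
subtracting one designated entry from the other $k-1$ entries. It determines
the pattern. For a uniform nonconstant tuple it is uniform on
$\F_q^{k-1}\setminus\{0\}$. Hence any random tuple with this difference law is
nonconstant and has pattern law $\theta$.

\subsection{The affine selector}

The \emph{selector} $\Sigma$ has vertex set $\F_q^{k-1}$. Its edges are the
affine bases, that is, the sets of $k$ affinely independent points. Let
$\Lambda$ contain one representative of each class of nonzero linear
functionals under scaling. Then $|\Lambda|=1/p$.

\begin{lemma}[Selector colourings]\label{lem:selector}
In each proper colouring of $\Sigma$, the colour classes are the $q$ level sets
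of some $\lambda\in\Lambda$. Moreover, if $t\in\F_q$ and $f$ is a uniformly
random nonzero linear functional, then $v\mapsto t+f(v)$ is flat.
\end{lemma}

\begin{proof}
A colour class contains no affine basis, so it lies in an affine hyperplane,
which has $q^{k-2}$ points. The $q$ classes partition $q^{k-1}$ points. Thus
they are pairwise disjoint hyperplanes, and so they are parallel.

For an affine basis $v_1,\dots,v_k$, the vectors $v_i-v_k$ with $i<k$ form a
linear basis. The values of $f$ on them are therefore uniform on
$\F_q^{k-1}\setminus\{0\}$.
\end{proof}

\subsection{Probes and test edges}

For $\lambda\in\Lambda$ and $c\in\F_q\setminus\{0\}$, fix a set $P_{\lambda,c}$
of $k-1$ affinely independent points in the hyperplane $\lambda=c$. This
hyperplane misses the origin, so $P_{\lambda,c}$ is a linear basis of
$\F_q^{k-1}$. A \emph{$\lambda$-probe} is a fresh vertex $u$ together with the
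$q-1$ edges $P_{\lambda,c}\cup\{u\}$.

To build $\mathcal W$, take disjoint selectors $\Sigma_1,\dots,\Sigma_k$, whose
origins are the terminals $x_1,\dots,x_k$. For each
$(\lambda_1,\dots,\lambda_k)\in\Lambda^k$, add a \emph{cell}. It consists of a
fresh $\lambda_i$-probe $u_i$ on $\Sigma_i$ for each $i$, and the \emph{test
edge} $(u_1,\dots,u_k)$. For $\NAE_3$, the gadget has $93$ vertices and $120$
edges.

In every colouring, one cell is forced to copy all the terminals. In a suitable
random colouring, a given cell is seldom forced to copy more than one.

\begin{theorem}[Neutral NAE]\label{thm:neutral}
For $k\ge3$ and a prime power $q$, the hypergraph $\mathcal W$ is a neutral
gadget for $\NAE_{k,q}$.
\end{theorem}

\begin{proof}
Take a proper colouring, and let $\lambda_i$ be the functional that
Lemma~\ref{lem:selector} gives for $\Sigma_i$. The $q-1$ sets
$P_{\lambda_i,c}$ in $\Sigma_i$ are monochromatic, and they carry all colours
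except that of $x_i$. Every $\lambda_i$-probe on $\Sigma_i$ thus has the colour
of $x_i$. The test edge of the cell $(\lambda_1,\dots,\lambda_k)$ shows that
the terminal tuple is nonconstant. This proves (i).

For (ii), fix $\tau\in\NAE_{k,q}$. Choose independent uniform nonzero
functionals $f_1,\dots,f_k$ and colour $\Sigma_i$ by $\tau_i+f_i$. The
terminals receive $\tau$, and all selector edges have pattern law $\theta$.

We colour each cell separately. For the cell $(\lambda_1,\dots,\lambda_k)$, put
\[
I=\{i: f_i\text{ is a multiple of }\lambda_i\}.
\]
The events $i\in I$ are independent and have probability $p$. Since
$1/p\ge2^{k-1}-1\ge\binom k2$,
\[
\eta:=\Pr[|I|\ge2]\le\binom k2p^2\le p\le\theta([\tau]).
\]
So $\theta'=(\theta-\eta\,\delta_{[\tau]})/(1-\eta)$ is a probability
distribution on patterns, where $\delta_O$ denotes a point mass.

If $|I|\ge2$, give $(u_1,\dots,u_k)$ the tuple $\tau$. Otherwise draw a pattern
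from $\theta'$ with fresh randomness. Then choose a tuple of that pattern
agreeing with $\tau$ on $I$, by a fixed rule that depends only on $\tau$, $I$
and the pattern. Such a tuple exists because $|I|\le1$ and colours can be
permuted. The test edge has pattern law
$\eta\,\delta_{[\tau]}+(1-\eta)\theta'=\theta$.

Call the resulting colouring $\sigma$. It remains to check a probe edge
$P\cup\{u_i\}$, where $P=P_{\lambda_i,c}$. Its difference vector is
\[
\mathbf d=f_i|_P+\bigl(\tau_i-\sigma(u_i)\bigr)\mathbf 1 .
\]
The vector $f_i|_P$ is uniform on $\F_q^{k-1}\setminus\{0\}$, and it is
constant exactly when $i\in I$. On that event $\sigma(u_i)=\tau_i$, so
$\mathbf d=f_i|_P$.

Now condition on $i\notin I$. Then $f_i|_P$ is uniform on the nonconstant
vectors. The colour $\sigma(u_i)$ depends only on the other functionals and the
fresh randomness, so it is independent of $f_i$. Adding a constant vector
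permutes the nonconstant vectors. Hence $\mathbf d$ is also uniform on them.

In both cases $\mathbf d$ has the conditional law of $f_i|_P$. It is therefore
uniform on $\F_q^{k-1}\setminus\{0\}$, as required.
\end{proof}

\section{Optimal gaps on colourable instances}\label{sec:gaps}

\subsection{Realizing a prescribed value}

A \emph{side constraint} requires a set of between $2$ and $k$ vertices to be
nonmonochromatic. By Lemma~\ref{lem:attach}, we can impose it without adding
load: attach $\mathcal W$, repeating a vertex if necessary.

A \emph{palette} consists of vertices $z_a$, $a\in\F_q$, which side constraints
make pairwise different. Renaming colours preserves patterns, so we always name
them so that $z_a$ has colour $a$. Side constraints with palette vertices
confine any other vertex to a chosen set of colours. A \emph{ban} forbids a
conjunction ``$x_1=a_1$ and $\dots$ and $x_r=a_r$'' on nonpalette vertices.

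\begin{lemma}[Expressing bans]\label{lem:ban}
Given a palette, a ban of length $r\ge1$ is equivalent to the solvability of
$O(r)$ side constraints in $O(r)$ fresh vertices.
\end{lemma}

\begin{proof}
We use two replacements. First, for $b\ne a$, replace the literal $x=a$ by
$y=b$, where $y$ is fresh, confined to $\{a,b\}$, and different from $x$. Here
$x=a$ forces $y=b$, while $x\ne a$ permits $y=a$.

Second, replace two literals $x=0$ and $x'=0$ by $y=1$, where $y$ is fresh and
confined to $\{0,1\}$, and $\{x,x',y\}$ is nonmonochromatic. Here $x=x'=0$
forces $y=1$, and in all other cases $y=0$ is permitted.

In each replacement, the old ban holds exactly when some permitted $y$
satisfies the new ban. The first lets us give every literal the colour $0$, and
the second then shortens the ban. After $O(r)$ steps one literal $x=a$ remains,
and we impose the side constraint $\{x,z_a\}$.
\end{proof}

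Let $\psi$ be a satisfiable CNF formula with $m\ge1$ marked variables
$b_1,\dots,b_m$. Its size $|\psi|$ counts variables and literal occurrences.
Define
\[
\kappa(\psi)=\min_\nu\max_{i}\Pr_\nu[b_i=1],
\]
where $\nu$ ranges over distributions on satisfying assignments.

\begin{theorem}[Exact realization]\label{thm:realize}
Fix $k\ge3$ and a prime power $q$. There is a constant $\Delta_{k,q}$ and a
polynomial-time construction of a hypergraph $H_\psi$, of size $O(|\psi|)$ and
maximum degree at most $\Delta_{k,q}$, such that
\[
\boxed{\ \NCF(e_{H_\psi})=\frac{p}{\max\{p,\kappa(\psi)\}}.\ }
\]
A satisfying assignment of $\psi$ yields a proper colouring of $H_\psi$ in
polynomial time.
\end{theorem}

\begin{proof}
Take $m$ disjoint edges $e_1,\dots,e_m$, a palette, and a vertex confined to
$\{0,1\}$ for each variable. Ban the falsifying assignment of each clause. With
$k(q-1)$ bans of length two for each $i$, require $e_i$ to be coloured
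$(0,\dots,0,1)$ whenever $b_i=1$. Let $O_*$ be the pattern of this tuple, so
that $\theta(O_*)=p$. Express all bans by Lemma~\ref{lem:ban}.

We compute the least load on $e_1,\dots,e_m$ under these side constraints. The
edge $e_i$ has pattern $O_*$ with probability at least $\Pr[b_i=1]$. So the
load is at least $\max\{1,\kappa(\psi)/p\}$.

Conversely, take an optimal $\nu$ and put $\alpha_i=\Pr_\nu[b_i=1]$. When
$b_i=0$, the edge $e_i$ may receive any nonconstant tuple. If $\alpha_i\le p$,
draw its pattern from $(\theta-\alpha_i\delta_{O_*})/(1-\alpha_i)$, which makes
its overall law $\theta$. If $\alpha_i>p$, draw it from $\theta$ conditioned on
avoiding $O_*$. Then $O_*$ has load ratio $\alpha_i/p$, and every other pattern
has ratio $(1-\alpha_i)/(1-p)<1$. Thus the lower bound is attained.

To bound the degree, split each vertex into one copy for each edge or side
constraint containing it, and join its copies in a path of equalities. Express
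$x=x'$ by $q-1$ fresh vertices that differ from each other and from both $x$
and $x'$. This leaves the possible colourings of $e_1,\dots,e_m$ unchanged.
Every vertex now lies in at most $2q-1$ edges and side constraints.

Finally, replace each side constraint by $\mathcal W$. The size and degree
bounds hold because $\mathcal W$ is fixed. Lemmas~\ref{lem:load}
and~\ref{lem:attach} give the value. A satisfying assignment extends through
each of these steps by choices of constant size.
\end{proof}

\subsection{Hardness consequences}

\begin{theorem}[Any two values]\label{thm:gap}
Fix $k\ge3$, a prime power $q$, and rationals $p\le v_0<v_1\le1$. On
hypergraphs of maximum degree at most $\Delta_{k,q}$ given with a proper
colouring, it is NP-hard to distinguish
\[
\NCF(e_H)=v_1\qquad\text{from}\qquad\NCF(e_H)=v_0 .
\]
The reduction from 3-SAT has linear size.
\end{theorem}

\begin{proof}
Fix $m\ge1$ such that $m_j=mp/v_j$ is an integer for $j=0,1$. Then
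$mp\le m_1<m_0\le m$. Given a 3-CNF formula $\varphi$, introduce variables
$g,b_1,\dots,b_m$, and let $\psi$ express
\[
\sum_ib_i\ge m_1,\qquad
g\ \vee\ \Bigl(\sum_ib_i\ge m_0\Bigr),\qquad
\neg g\vee C\quad\text{for each clause }C\text{ of }\varphi .
\]
The first two conditions have CNFs of constant size. Setting $g=0$ and all
$b_i=1$ satisfies $\psi$, and this supplies the colouring.

If $\varphi$ is satisfiable, the feasible vectors $b$ are those with at least
$m_1$ ones. Otherwise they are those with at least $m_0$ ones. For the
threshold $m_j$, averaging gives $\kappa(\psi)\ge m_j/m$, and a uniform subset
of size $m_j$ attains this bound. Hence $\kappa(\psi)=p/v_j\ge p$, and
Theorem~\ref{thm:realize} gives the value $v_j$.
\end{proof}

An \emph{$\alpha$-approximation} returns a number in $[\NCF/\alpha,\NCF]$.

\begin{corollary}[Exact approximation thresholds]\label{cor:approx}
On the instances of Theorem~\ref{thm:gap}, it is NP-hard to approximate $\NCF$
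within any factor below $1/p$ or any additive error below $(1-p)/2$. Constant
outputs attain both thresholds.
\end{corollary}

\begin{proof}
Take $v_0=p$ and $v_1=1$. The constant outputs are $p$ and $(1+p)/2$.
\end{proof}

\begin{remark}[The additive ceiling]
As $k$ grows, $(1-p)/2$ tends to $1/2$. So pure uniform Boolean NAE tables
reach the additive hardness $1/2-\eps$ obtained in \cite{Kat} with gated
relations. No single template works for every $\eps$ on satisfiable instances
unless $\mathsf P=\mathsf{NP}$. Indeed, if $\mu$ is its least positive table
entry, one solution can carry mass $\mu$. The output $(1+\mu)/2$ then has error
at most $(1-\mu)/2$. This answers \cite[Open Problem~9.3]{Kat}.
\end{remark}

\begin{corollary}[Exact evaluation]\label{cor:fpnp}
Fix $k\ge3$ and a prime power $q$. On hypergraphs of maximum degree at most
$\Delta_{k,q}$ given with a proper colouring, computing $\NCF$ is
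$\mathsf{FP}^{\mathsf{NP}}$-complete under metric reductions.
\end{corollary}

\begin{proof}
Membership follows from the observations after \eqref{eq:lp}, by binary search
and rational reconstruction.

For a formula $\varphi$ on $n\ge1$ variables, let $z^*$ be the largest integer
whose $n$-bit expansion satisfies $\varphi$, or $0$ if there is none. Computing
$z^*$ is $\mathsf{FP}^{\mathsf{NP}}$-complete under metric reductions
\cite{Kre}. Put $M=2^n-1$. For each $0\le j<n$, take seven marked bits of
weight $2^j$. Using auxiliary variables, write a polynomial-size CNF $\psi$
saying that the marked bits set to $1$ weigh at least $4M-z$, where the $n$-bit
integer $z$ is zero or satisfies $\varphi$. Taking $z=0$ and all marked bits
equal to $1$ gives a satisfying assignment.

Let $t=4-z^*/M\in[3,4]$. The feasible bit vectors are those of weight at least
$tM$, so weighted averaging gives $\kappa(\psi)\ge t/7$.

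For the converse, consider $t\mathbf 1-tM\mathbf e_0$, where
$\mathbf e_0,\dots,\mathbf e_{n-1}$ is the standard basis. It is orthogonal to
$(2^j)_j$, so it is a real combination of the vectors
$2\mathbf e_j-\mathbf e_{j+1}$. Round each coefficient randomly to an adjacent
integer, preserving its mean, and add back the integer vector $tM\mathbf e_0$.
We obtain a random integer vector $y$ with
\[
\sum_j2^jy_j=tM,\qquad \mathbb E\,y_j=t,\qquad |y_j-t|\le3 .
\]
Thus $0\le y_j\le7$. Among the seven bits of weight $2^j$, set a uniform subset
of size $y_j$ to $1$. Every marked bit then has mean $t/7$. So
$\kappa(\psi)=t/7>p$, and $\NCF(e_{H_\psi})=7p/t$ determines $z^*$.
\end{proof}

\section{Pure \texorpdfstring{$\NAE_3$}{NAE3} at degrees four and three}
\label{sec:degree}

From now on $k=3$ and $q=2$, and the colours are $\pm1$. A pair of vertices is
\emph{covered} if it lies in an edge. The pattern of an edge is determined by
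its unique pair of equal colours. Hence $\rho(H)=3\beta(H)$, where
\[
\beta(H)=\min_\sigma\ \max_{\{u,v\}\text{ covered}}\Pr[\sigma(u)=\sigma(v)]
\]
is the minority congestion of \cite{Kat}. The minimum is over random proper
colourings.

A \emph{rainbow labelling} is a map $V(H)\to\{0,1,2,3\}$ that is injective on
each edge.

\begin{lemma}[Four labels suffice]\label{lem:rainbow}
Given a rainbow labelling and $t\in\{\pm1\}$, some flat random colouring always
gives the colour $t$ to all vertices of label $0$.
\end{lemma}

\begin{proof}
Choose $J\in\{1,2,3\}$ uniformly. Give the labels $0$ and $J$ the colour $t$,
and the other two labels the colour $-t$. No three labels agree, and any two
agree with probability $1/3$.
\end{proof}

\subsection{Value-preserving compilation to degree four}

For $d\ge1$, define $\mathcal E_d$ with terminals $x_1,\dots,x_d$ as follows.
Take vertices $a_1,a_2,a_3$. For $i\in\{1,2,3\}$, put $P^i_0=\{a_j:j\ne i\}$,
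and let $P^i_1,\dots,P^i_{2d}$ be fresh disjoint pairs. For each $i$, add the
edges
\[
P^i_{h-1}\cup\{v\}\quad(1\le h\le2d,\ v\in P^i_h),
\qquad
P^i_{2\ell}\cup\{x_\ell\}\quad(1\le\ell\le d).
\]
There are $13d+3$ vertices and $15d$ edges.

\begin{lemma}[Three-chain equality]\label{lem:chains}
$\mathcal E_d$ is a neutral gadget for $x_1=\dots=x_d$. Its terminals have
degree three, and its other vertices have degree at most four.
\end{lemma}

\begin{proof}
In any proper colouring two of $a_1,a_2,a_3$ agree. So some $P^i_0$ is
monochromatic, say of colour $t$. By induction, both vertices of $P^i_h$ have
colour $(-1)^ht$. Every terminal therefore has colour $-t$.

Label $a_j$ by $j$ and every terminal by $0$. Label $P^i_h$ by $\{0,i\}$ for
odd $h$, and by $\{1,2,3\}\setminus\{i\}$ for even $h$. This is a rainbow
labelling, so Lemma~\ref{lem:rainbow} gives neutrality.

Each $a_j$ belongs to two initial pairs, and each such pair lies in two edges.
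A vertex of a later pair lies in one edge with the preceding pair, at most two
with vertices of the next pair, and at most one with a terminal. A terminal
lies in one edge for each $i$.
\end{proof}

Define $H^{(4)}$ by replacing each vertex of $H$ of degree $d\ge1$ with a copy
of $\mathcal E_d$, so that its $d$ edges use the $d$ different terminals.
Discard isolated vertices. The result has linear size and maximum degree four.
Lemma~\ref{lem:attach}, applied to the now disjoint original edges, gives
\begin{equation}\label{eq:compile}
\NCF(e_{H^{(4)}})=\NCF(e_H).
\end{equation}
The labelling above extends any given proper colouring of $H$ to $H^{(4)}$.

\begin{theorem}[The full gap at degree four]\label{thm:four}
Consider simple $3$-uniform hypergraphs of maximum degree at most four, given
with a proper two-colouring. For all fixed rationals $1/3\le v_0<v_1\le1$, it
is NP-hard to distinguish $\NCF(e_H)=v_1$ from $\NCF(e_H)=v_0$, by a reduction
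of linear size from 3-SAT. In particular, this holds for
\[
\boxed{\ \NCF(e_H)=1\qquad\text{versus}\qquad\NCF(e_H)=\tfrac13 .\ }
\]
Approximation within a factor below $3$ or an additive error below $1/3$ is
NP-hard, and exact evaluation is $\mathsf{FP}^{\mathsf{NP}}$-complete under
metric reductions.
\end{theorem}

\begin{proof}
Apply \eqref{eq:compile} to Theorem~\ref{thm:gap} and
Corollaries~\ref{cor:approx} and~\ref{cor:fpnp}, with $p=1/3$.
\end{proof}

\subsection{A constant gap at degree three}

The next gadget allows every assignment of its terminals. It enforces equality
only through the load.

Let $\mathcal G$ have vertices $a,b,c$, vertices $x_i,y_i,r_i,s_i$ for
$i=1,2,3$, and five vertices of degree one. Each symbol $*$ below denotes a
different vertex of degree one. The fifteen edges are
\begin{equation}\label{eq:G}
\begin{gathered}
\{x_i,r_j,r_l\},\quad\{y_i,s_j,s_l\}\qquad(\{i,j,l\}=\{1,2,3\}),\\
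\{x_i,r_i,*\},\quad\{y_i,s_i,*\}\qquad(i=2,3),\\
\{x_1,r_1,c\},\quad\{y_1,s_1,a\},\quad\{x_1,a,b\},\quad\{y_1,b,c\},
\quad\{a,c,*\}.
\end{gathered}
\end{equation}
The terminals are $x_2,x_3,y_2,y_3$. The gadget is linear, its terminals have
degree two, and its maximum degree is three; see Appendix~\ref{app:G}.

\begin{lemma}[Equality from small load]\label{lem:G}
The gadget $\mathcal G$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item One fixed colouring of the nonterminals is proper for all colours of the
terminals.
\item For each $t\in\{\pm1\}$, some flat random colouring always gives all four
terminals the colour $t$.
\item In a random proper colouring of load at most $1+\eps$, the four terminals
agree with probability at least $1-16\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), give $r_2,r_3,s_2,s_3,a,c$ the colour $-1$ and all other nonterminals
the colour $+1$. Each edge of \eqref{eq:G} then contains nonterminals of both
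colours.

For (ii), label every $x_i$ and $y_i$ by $0$, label $r_i$ and $s_i$ by $i$, and
label $b,a,c$ by $1,2,3$ respectively. Give each vertex of degree one a label
missing from its edge. Now apply Lemma~\ref{lem:rainbow}.

For (iii), consider the eight quadruples
\[
\{x_i,r_1,r_2,r_3\},\quad\{y_i,s_1,s_2,s_3\}\quad(i=1,2,3),
\qquad\{x_1,a,b,c\},\quad\{y_1,a,b,c\}.
\]
In each such $Q$, all six pairs are covered. A covered pair satisfies
$\mathbb E[\sigma(u)\sigma(v)]\le(2\eps-1)/3$, so
\[
\mathbb E\Bigl(\sum_{v\in Q}\sigma(v)\Bigr)^2
\le4+12\cdot\frac{2\eps-1}{3}=8\eps .
\]
A nonzero sum has square at least $4$, so it occurs with probability at most
$2\eps$. With probability at least $1-16\eps$, all eight sums vanish. In that
case the first six make the $x_i$ agree and make the $y_i$ agree. The last two
give $\sigma(x_1)=\sigma(y_1)$.
\end{proof}

We use the following case of \cite[Theorem~3.6]{JKK}. It applies because
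$\NAE_3$ is a core whose idempotent polymorphisms are projections. There are
constants $B$ and $\zeta>0$ such that, for collections of $\NAE_3$ constraints
with at most $B$ occurrences of each variable, it is NP-hard to distinguish
satisfiable collections from those in which every assignment violates at least
a $\zeta$ fraction. Constraints, and variables within a constraint, may be
repeated.

\begin{theorem}[NP-completeness at degree three]\label{thm:three}
There is an absolute constant $\delta>0$ with the following property. On linear
$3$-uniform hypergraphs of maximum degree at most three, given with a proper
two-colouring, it is NP-hard to distinguish $\NCF(e_H)=1$ from
$\NCF(e_H)\le1-\delta$. In particular, deciding $\CF(e_H)=0$ on this class is
NP-complete.
\end{theorem}

\begin{proof}
Start with a collection of constraints as above. Replace each constraint by a
copy of $\mathcal W$ on its variables. This gives a hypergraph $H_1$ whose
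maximum degree is at most a constant $B'$. Put $H_2=H_1^{(4)}$. Form $H_3$ by
replacing each vertex of $H_2$ with a copy of $\mathcal G$, so that its at most
four edges use different terminals.

In $H_3$, the edges inherited from $H_2$ are pairwise disjoint, and each meets
a copy of $\mathcal G$ in at most one vertex. So $H_3$ is linear and has
maximum degree three. To colour it properly, colour each inherited edge
nonconstantly and use Lemma~\ref{lem:G}(i).

Suppose that the constraints are satisfiable. A satisfying assignment extends
to a flat random colouring of $H_1$ by Theorem~\ref{thm:neutral}. It extends
further to $H_2$ by Lemma~\ref{lem:chains}, and to $H_3$ by
Lemma~\ref{lem:G}(ii). Thus $\NCF(e_{H_3})=1$.

Suppose instead that every assignment violates at least a $\zeta$ fraction. Let
$\sigma$ be a random proper colouring of $H_3$ of load $1+\eps$. For each
original variable, fix one of its copies in $H_2$ and one terminal of the
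corresponding $\mathcal G$. Reading these terminals gives a random assignment.

Fix a constraint. Let $U\subseteq V(H_2)$ be the union of the equality gadgets
that replace the vertices of its copy of $\mathcal W$. Then
$|U|\le L:=93(13B'+3)$. With probability at least $1-16L\eps$, every copy of
$\mathcal G$ indexed by $U$ has agreeing terminals. On this event, their common
colours properly colour all edges of $H_2$ inside $U$. By
Lemma~\ref{lem:chains}, they induce a proper colouring of this copy of
$\mathcal W$ that agrees with our assignment on its variables. By
Theorem~\ref{thm:neutral}, the constraint is satisfied.

The expected violated fraction is therefore at most $16L\eps$. So
$\eps\ge\zeta/(16L)$, and we may take $\delta=\zeta/(16L+\zeta)$. Membership in
NP was noted after \eqref{eq:lp}.
\end{proof}

\section{Algorithms below degree four}\label{sec:algorithms}

\subsection{Degree two}

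\begin{proposition}[Automatic noncontextuality]\label{prop:two}
Every $3$-uniform hypergraph $H$ of maximum degree at most two has
$\NCF(e_H)=1$.
\end{proposition}

\begin{proof}
The graph of covered pairs has maximum degree at most four. Suppose that it has
a component $K_5$. Each vertex of that component lies in two hyperedges that
meet only there. These hyperedges then partition the ten pairs into groups of
three, which is impossible. By Brooks' theorem \cite{Bro}, a graph of maximum
degree at most four without a $K_5$ component is four-colourable. A
four-colouring is a rainbow labelling, so Lemma~\ref{lem:rainbow} applies.
\end{proof}

\subsection{Recognizing the lower endpoint at degree three}

Let $H$ be two-colourable with maximum degree at most three. A covered pair is
\emph{frozen} if its vertices agree in every proper colouring. Averaging over
all proper colourings shows that $\NCF(e_H)=1/3$ exactly when some pair is
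frozen \cite[Corollary~4.3]{Kat}.

The incidence graph of $H$ is bipartite of maximum degree three. By K\H onig's
theorem it splits into three matchings. Each matching assigns distinct
representatives to all edges, and each edge is represented once by each of its
vertices. For $i=1,2,3$, let $D_i$ be the digraph on $V(H)$ with arcs from the
$i$th representative of each edge to the other two vertices. We call these two
arcs \emph{siblings}. Every vertex has outdegree zero or two, and each covered
pair underlies an arc in at least two of the $D_i$.

Call a colouring of a digraph \emph{admissible} if every vertex other than a
sink has an out-neighbour of the opposite colour. The admissible colourings of
$D_i$ are the proper colourings of $H$. If one arc is deleted, they become the
proper colourings in which its sibling is bichromatic.

Cycles below are directed and may have length two. A strong component is
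\emph{closed} if no arc leaves it. The next criterion follows the idea of
\cite{Sey}.

\begin{lemma}[Even-cycle criterion]\label{lem:even}
A loopless digraph has an admissible colouring if and only if each closed
strong component is a sink or contains an even cycle.
\end{lemma}

\begin{proof}
Take an admissible colouring and a closed component that is not a sink.
Following bichromatic arcs in it produces a cycle with alternating colours,
which is even.

Conversely, colour the sinks arbitrarily, and colour one even cycle in each
other closed component alternately. Every remaining vertex can reach this
coloured set. In order of distance, give each vertex the colour opposite to
that of its successor on a shortest path to the set.
\end{proof}

\begin{theorem}[Lower endpoint]\label{thm:frozen}
For two-colourable $3$-uniform hypergraphs of maximum degree at most three,
whether $\NCF(e_H)=1/3$ is decidable in deterministic polynomial time.
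\end{theorem}

\begin{proof}
For each covered pair, choose $D_i$ in which it underlies an arc, and delete
the sibling arc. The pair is frozen exactly when the remaining digraph has no
admissible colouring. The existence of an even directed cycle is decidable in
polynomial time \cite{RST,McC}, so Lemma~\ref{lem:even} gives the test.
\end{proof}

\subsection{Beating the factor three at degree three}

Since $\beta$ is the maximum of its values on connected components, assume that
$H$ is connected. Assume also that no pair is frozen.

Suppose that a nonempty set $K$ contains no sink of $D_i$ and has no leaving
arc. Its vertices represent $|K|$ distinct edges inside $K$, and these edges
use $3|K|$ incidences. So $K=V(H)$ and $H$ is $3$-regular. This leaves two
cases.
\begin{enumerate}[label=(\Alph*)]
\item $H$ is not $3$-regular. Then every vertex of $D_i$ can reach a sink.
\item $H$ is $3$-regular. Then $|E(H)|=|V(H)|$, so $D_i$ has no sinks and is
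strongly connected. It has an even cycle by Lemma~\ref{lem:even}.
\end{enumerate}

\begin{lemma}[Three colourings]\label{lem:threecol}
Fix $D=D_i$. In case (A), let $S$ be its set of sinks. In case (B), let $S$ be
the vertex set of any even cycle $Z$. There are three proper colourings such
that every arc with tail outside $S$, and in case (B) every arc of $Z$, is
bichromatic in at least one of them.
\end{lemma}

\begin{proof}
Call an arc with tail $v\notin S$ a \emph{bridge} if $v$ cannot reach $S$
without it. Each vertex is the tail of at most one bridge.

We first find two trees that share only bridges, as in \cite{Tar}. Contract $S$
to a root and double every bridge. Each nonempty set avoiding the root now has
at least two leaving arcs, because a sole leaving arc in $D$ would be a bridge.
By Edmonds' theorem \cite{Edm}, this cut condition gives two arc-disjoint
spanning trees directed towards the root.

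For each tree, colour $S$ arbitrarily in case (A), and alternately along $Z$ in
case (B). Colour every other vertex opposite to the head, in $D$, of its tree
arc. Both colourings are admissible. At a vertex outside $S$ with no bridge,
the trees use different arcs. At any other vertex outside $S$, both use the
bridge. Only the siblings of bridges remain to be treated.

Let $D'$ be $D$ with all bridges deleted. It has the same sinks as $D$. An
admissible colouring of $D'$ is proper and makes all siblings of bridges
bichromatic. So it suffices to verify the condition of Lemma~\ref{lem:even}
for $D'$.

Let $K$ be a closed strong component of $D'$. If $K$ meets $S$, it is a sink or
contains $Z$. Otherwise $K$ contains the tail of a bridge, since its vertices
can reach $S$ in $D$.

Suppose that $K$ contains two such tails $v\ne v'$, with $v'$ no farther from
$S$ in $D$ than $v$. A shortest path from $v'$ to $S$ avoids $v$, and $v$
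reaches $v'$ in $D'$. Then $v$ reaches $S$ without its bridge, a contradiction.

So exactly one bridge has its tail in $K$. If we delete only this bridge from
$D$, then $K$ is again a closed strong component, with the same arcs as in
$D'$. The resulting digraph has an admissible colouring, because the pair under
the sibling arc is not frozen. As $K$ is not a sink, Lemma~\ref{lem:even} shows
that it contains an even cycle.
\end{proof}

In case (A), put $\gamma=1$. In case (B), put $\gamma=\min_i\gamma_i$, where
\[
\gamma_i=\max_{\nu}\ \min_{a\text{ an arc of }D_i}\ \Pr_{Z\sim\nu}[a\notin Z]
\]
and $\nu$ ranges over distributions on the even cycles of $D_i$.

\begin{lemma}[Comparison with a cycle game]\label{lem:game}
Under the assumptions of this subsection,
$\frac29\gamma\le1-\beta(H)\le2\gamma$.
\end{lemma}

\begin{proof}
Choose $i$ uniformly. In case (B), draw $Z$ from an optimal distribution for
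$D_i$. Then choose uniformly among the three colourings of
Lemma~\ref{lem:threecol}. A given covered pair underlies an arc $a$ of $D_i$
with probability at least $2/3$. In case (A), the lemma always applies to $a$.
In case (B), it applies whenever the sibling of $a$ is not in $Z$, which has
probability at least $\gamma$. So the pair is bichromatic with probability at
least $2\gamma/9$.

The upper bound is trivial in case (A). In case (B), take a random colouring
attaining $\beta(H)$. Let each vertex of $D_i$ choose uniformly among its
bichromatic outgoing arcs. The chosen arcs contain a cycle $Z$, which is even.
An arc is absent from $Z$ whenever its sibling is chosen, and this has
probability at least $(1-\beta(H))/2$. Hence $\gamma_i\ge(1-\beta(H))/2$ for
each $i$.
\end{proof}

\begin{theorem}[Approximation at degree three]\label{thm:approx}
For two-colourable $3$-uniform hypergraphs of maximum degree at most three, a
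randomized polynomial-time algorithm returns a $14/5$-approximation of
$\NCF(e_H)$ with probability at least $2/3$.
\end{theorem}

\begin{proof}
If a pair is frozen, Theorem~\ref{thm:frozen} detects this, and we return
$1/3$. Otherwise treat each component separately and return the least estimate.
For a component $H$ on $n$ vertices, we first compute a number $g$ with
$\gamma-1/30\le g\le\gamma$. Only case (B) needs an argument.

The number $\gamma_i$ is the value of a zero-sum game with payoffs in $[0,1]$,
in which the minimizing player chooses one of $2n$ arcs. The
multiplicative-weights method \cite{FS} finds a mixed strategy for the
maximizer that is within $2\eps$ of the value. It uses $O(\eps^{-2}\log n)$
responses to distributions $w$ on arcs, each optimal up to an additive $\eps$.
Take $\eps=1/60$. A suitable response is an even cycle whose $w$-weight is
within $\eps$ of the minimum.

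Put $T=120n$, and subdivide each arc $a$ into a path of length
$2\lceil Tw(a)\rceil+1$. This preserves the parity of every cycle. The new
length of a cycle, divided by $2T$, exceeds its weight by an amount between $0$
and $3n/(2T)<\eps$. So a shortest even cycle in the subdivided digraph is a
suitable response. It can be found in randomized polynomial time \cite{BHK},
and repetition makes the total failure probability at most $1/3$. Let $g$ be
the least payoff guaranteed by the three resulting strategies.

Write $\beta=\beta(H)$ and $\hat\beta=1-2g/9$. By Lemma~\ref{lem:game} and the
bound $\beta\ge1/3$,
\[
\beta\le\hat\beta\le\frac{8+\beta}{9}+\frac1{135}
\le\frac{25}{9}\beta+\frac1{45}\beta=\frac{14}{5}\beta .
\]
The estimate for this component is $1/(3\hat\beta)$.
\end{proof}

\section{Scope, open problems, and conclusion}\label{sec:scope}

For uniform $\NAE_3$ on two-colourable hypergraphs, the results are as follows.

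\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
Degree bound & Deciding $\NCF=1$ & $1$ versus $1/3$ & Approximation factor\\
\midrule
$\le2$ & always yes & trivial & $1$\\
$3$ & NP-complete & polynomial & $14/5$ (randomized); some factor $>1$ is NP-hard\\
$\ge4$ & NP-complete & NP-hard & $3$; every smaller factor is NP-hard\\
\bottomrule
\end{tabular}
\end{center}

Unless $\mathsf P=\mathsf{NP}$, the degree bounds in Theorems~\ref{thm:four}
and~\ref{thm:three} cannot be lowered. Unless
$\mathsf{NP}\subseteq\mathsf{BPP}$, degrees three and four also have different
approximation thresholds. The gadgets reflect this difference. At degree four,
equality is forced in every proper colouring, while at degree three it is
forced by the probability constraints.

\begin{openproblem}[The factor at degree three]
Determine the best approximation factor at maximum degree three. Is there a
constant $c>1/3$ such that every two-colourable instance of this degree without
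a frozen pair has $\NCF\ge c$?
\end{openproblem}

\begin{openproblem}[Other colour sets and tables]
Our selector needs a finite field and a uniform table. Do neutral gadgets for
$\NAE_{k,q}$ exist for every $q$, and for every full-support table invariant
under permutations of the colours?
\end{openproblem}

\appendix

\section{Incidences in the degree-three gadget}\label{app:G}

The table lists, for each vertex, the other two vertices of each edge of
\eqref{eq:G} containing it. The rows for $y_i$ and $s_i$ follow from the
symmetry $x_i\leftrightarrow y_i$, $r_i\leftrightarrow s_i$,
$a\leftrightarrow c$. No row repeats a vertex, so $\mathcal G$ is linear.

\begin{center}
\begin{tabular}{@{}llc@{}}
\toprule
Vertex & Remaining pairs & Degree\\
\midrule
$x_1$ & $\{r_2,r_3\},\ \{r_1,c\},\ \{a,b\}$ & 3\\
$x_2$ & $\{r_1,r_3\},\ \{r_2,*\}$ & 2\\
$x_3$ & $\{r_1,r_2\},\ \{r_3,*\}$ & 2\\
$r_1$ & $\{x_2,r_3\},\ \{x_3,r_2\},\ \{x_1,c\}$ & 3\\
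$r_2$ & $\{x_1,r_3\},\ \{x_3,r_1\},\ \{x_2,*\}$ & 3\\
$r_3$ & $\{x_1,r_2\},\ \{x_2,r_1\},\ \{x_3,*\}$ & 3\\
$a$ & $\{y_1,s_1\},\ \{x_1,b\},\ \{c,*\}$ & 3\\
$b$ & $\{x_1,a\},\ \{y_1,c\}$ & 2\\
$c$ & $\{x_1,r_1\},\ \{y_1,b\},\ \{a,*\}$ & 3\\
\bottomrule
\end{tabular}
\end{center}

With the five vertices of degree one, the degrees sum to
$2\cdot16+8+5=45=3\cdot15$.

\end{document}
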